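\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bern}{\mathtt{Bern}}
\newcommand{\wsu}{\texttt{\upshape WSU}}
\newcommand{\hedge}{\texttt{\upshape Hedge}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bl}{\bar{\ell}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The Strategic Regret of Weighted-Score Update\\ with Forward-Looking Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Weighted-Score Update ($\wsu$) algorithm of Freeman, Pennock, Podimata, and Vaughan when experts look beyond the next round. With $K$ myopic experts, $\wsu$ elicits truthful forecasts and has regret $O(\sqrt{T\ln K})$. We show that one forward-looking expert can make the dependence on $K$ exponentially worse. For quadratic loss and the prescribed step size, the worst-case regret against the experts' true beliefs is of order $\min\{T,\sqrt T K^{\Theta(1)}\}$. Retuning does not restore the guarantee: with the best step size, the regret is $\Theta(\min\{T,\sqrt T\ln K/\sqrt{\ln\ln K}\})$. By contrast, $\hedge$, which is not truthful even for myopic experts, is known to keep its $O(\sqrt{T\ln K})$ bound. Our upper bound also shows that looking ahead gains an expert at most $K^{O(1)}/\sqrt T$ in selection probability, which answers a question of Freeman et al.\ for every fixed $K$. Finally, we give a modified update that is truthful for myopic experts and has optimal regret with forward-looking ones.
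\end{abstract}

\section{Introduction}

We consider a learner who predicts $T$ binary events with the help of $K$ experts. Each expert wants the learner to follow him, and will misreport his beliefs if that makes her more likely to do so. Freeman, Pennock, Podimata, and Vaughan~\cite{FPPV} addressed this problem by treating selection probabilities as wealth, which the experts stake repeatedly in a wagering mechanism~\cite{Lambert}. Their algorithm, Weighted-Score Update ($\wsu$), has regret $O(\sqrt{T\ln K})$ with step size $\eta=\sqrt{\ln(K)/T}$. It is exactly truthful for myopic experts, who care only about the next round.

How much of this guarantee survives if an expert cares about later rounds too? Freeman et al.\ observed that truthfulness then fails, but the gains in their examples are minute. They asked whether $\wsu$ is approximately incentive-compatible, and they expected it to remain a good choice with forward-looking experts. Later work seems to support this view. Frongillo et al.~\cite{FGTW} proved that $\hedge$, which was not designed with incentives in mind, has regret $O(\sqrt{T\ln K})$ against the true beliefs of forward-looking experts. Since $\wsu$ agrees with $\hedge$ to first order and removes its one-step incentive problem, one would expect it to do at least as well.

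We show that it does much worse. Let $R^*$ be the worst-case \emph{strategic regret} of $\wsu$ for quadratic loss, that is, its regret against the experts' beliefs when they best respond. We prove that for universal constants $c,C>0$ and every step size,
\[
c\min\Big\{T,\ \frac{\ln K}{\eta}+\sqrt T\min\{K,e^{\eta^2T}\}^{c}\Big\}
\ \le\ R^*\ \le\
C\min\Big\{T,\ \frac{\ln K}{\eta}+\sqrt T e^{C\eta^2T}\Big\}.
\]
At the prescribed step size $e^{\eta^2T}=K$. The regret is then polynomial in $K$, and it is linear in $T$ once $K$ is a large enough polynomial in $T$. Optimizing over $\eta$ gives the rate $\min\{T,\sqrt T\ln K/\sqrt{\ln\ln K}\}$, tight up to a constant factor. For example, when $\ln K\approx\sqrt{T\ln T}$, every step size gives $\wsu$ linear regret, while $\hedge$ has regret $\widetilde O(T^{3/4})$. The lower bound needs only one forward-looking expert, who maximizes the expected number of times he is selected.

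The cause is an instability. $\hedge$ carries a perturbation of its log-weights forward unchanged, whereas $\wsu$ can magnify it by a factor $e^{\Theta(\eta^2T)}$. An expert's long-run weight can therefore depend sharply on how today's outcome shifts the balance among his \emph{rivals}. He responds by overstating the probability of the outcome after which today's winnings will be worth more. Our main task is to make this happen on a constant fraction of the rounds, even though his uncertainty about the future tends to smooth the dependence away.

\paragraph{Related Work.}
Online prediction with selfish experts was introduced by Roughgarden and Schrijvers~\cite{RS}. Our work is closest to that of Frongillo et al.~\cite{FGTW}. We use their model of forward-looking preferences, and our upper bound uses their idea of comparing an expert's marginal incentives under the two outcomes. Their analysis covers algorithms that depend only on cumulative losses, which $\wsu$ does not. Komiyama, Mehta, and Mortazavi~\cite{KMM} obtain exact truthfulness for forward-looking experts, with regret $\widetilde O(\sqrt{KT})$, from the event lotteries of Witkowski et al.~\cite{ELF}. We know of no earlier bound on the strategic regret of $\wsu$ with forward-looking experts.

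The nearest lower bound is due to Mortazavi, Lin, and Mehta~\cite{MLM}, who show that the bandit version of $\wsu$ has regret $\Omega(T^{2/3})$ with truthful experts. Both they and Zimmert and Marinov~\cite{ZM}, who give better bandit algorithms, study the second-order difference between $\wsu$ and $\hedge$. With full information and truthful reports, that difference adds only $O(\eta T)$ to the regret. We show that its effect through incentives is exponential in $\eta^2T$. Instability of discretized replicator dynamics is a familiar theme in learning in games~\cite{PPP,FM}, and it is well known that competition can make forecasters exaggerate~\cite{LW}.

\section{Model and Preliminaries}\label{sec:model}

There are $K\ge2$ experts. In round $t\in[T]$, expert $i$ has belief $b_{i,t}\in[0,1]$ and reports $p_{i,t}\in[0,1]$. The outcome $r_t\in\{0,1\}$ is revealed, and he incurs loss $\ell_{i,t}=\ell(p_{i,t},r_t)$, where $\ell(p,r)=(p-r)^2$. Beliefs and outcomes are arbitrary. The learner follows expert $i$ with probability $\pi_{i,t}$, so her expected loss is $\bl_t=\sum_j\pi_{j,t}\ell_{j,t}$. With step size $\eta\in(0,1/2]$, $\wsu$ sets
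\[
\pi_{i,1}=1/K,\qquad \pi_{i,t+1}=\pi_{i,t}(1-\eta L_{i,t}),\qquad L_{i,t}=\ell_{i,t}-\bl_t .
\]
Its regret against the best expert's \emph{reports} is at most $\ln(K)/\eta+\eta T$ \cite[proof of Theorem~3.1]{FPPV}. $\hedge$ instead takes $\pi_{i,t}$ proportional to $\exp(-\eta\sum_{\tau<t}\ell_{i,\tau})$. Throughout, we write
\[
s=\eta^2T .
\]

Experts consider the deviations in the forward-looking definition of~\cite{FPPV}, and evaluate them with the preferences of~\cite{FGTW}.

\begin{definition}[Best Response]
In round $t$, expert $i$ has values $\alpha_{t+1},\dots,\alpha_{T+1}\ge0$, not all zero, and conjectures a sequence of reports for the other experts. A \emph{plan} is a sequence of his own reports for rounds $t,\dots,T$. Its utility is $\E[\sum_{\tau>t}\alpha_\tau\pi_{i,\tau}]$, where the outcomes $r_\tau\sim\Bern(b_{i,\tau})$, $\tau\ge t$, are independent. The expert \emph{best responds} if in every round he submits the first report of an optimal plan. He is \emph{myopic} if only $\alpha_{t+1}$ is positive, and \emph{patient} if all $\alpha_\tau$ equal $1$.
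\end{definition}

\begin{definition}[Strategic Regret]
The \emph{strategic regret} of a run is $\sum_t\bl_t-\min_i\sum_t\ell(b_{i,t},r_t)$. We write $R^*=R^*(\eta,K,T)$ for its supremum over runs of $\wsu$ in which all experts best respond.
\end{definition}

Under $\wsu$, a myopic expert's unique best response is his belief. If $r\sim\Bern(b)$, the \emph{excess loss} $u=\ell(p,r)-\ell(b,r)=(p-b)^2-2(p-b)(r-b)$ satisfies
\begin{equation}\label{eq:quad}
\E u=(p-b)^2,\qquad \E u^2\le2\,\E u,\qquad \E e^{-2u}\le1,
\end{equation}
the last by Hoeffding's lemma. Also, $-x-x^2\le\ln(1-x)\le-x$ for $x\le1/2$, so $\wsu$ stays close to $\hedge$ in the following sense: for all $i,j$ and $t\le t'$,
\begin{equation}\label{eq:hedge}
\Big|\ln\frac{\pi_{i,t'}}{\pi_{j,t'}}-\ln\frac{\pi_{i,t}}{\pi_{j,t}}-\eta\sum_{t\le\tau<t'}(\ell_{j,\tau}-\ell_{i,\tau})\Big|\le s .
\end{equation}
The letters $c$ and $C$ denote positive universal constants that may change from line to line. All constants in asymptotic notation are universal.

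\section{The Lower Bound}\label{sec:lower}

In this section we prove our main result.

\begin{theorem}\label{thm:lower}
For all $K\ge2$, $T\ge1$, and $\eta\in(0,1/2]$,
\[
R^*\ge c\min\Big\{T,\ \frac{\ln K}{\eta}+\sqrt T\min\{K,e^{s}\}^{c}\Big\}.
\]
Moreover, $R^*\ge cT$ whenever $K\ge4$ and $\eta\ge30\sqrt{\ln(T)/T}$.
\end{theorem}

In our instances at most one expert is patient, his conjectures are correct, and all others are myopic. The proof works however he breaks ties. It also works unchanged if his planned reports may depend on the outcomes that precede them.

We build up to the theorem through five lemmas. The first needs no misreporting, and is proved in Appendix~\ref{app:honest}.

\begin{lemma}\label{lem:honest}
Even when all experts are myopic, the worst-case regret of $\wsu$ is at least $c\min\{T,\ln(K)/\eta+\eta T\}$.
\end{lemma}

In the other four lemmas we assume that $s\ge1$, $\eta\le\eta_0$, and $T\ge T_0$, for a small constant $\eta_0$ and a large constant $T_0$. We set
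\[
n=\lfloor T/50\rfloor,\qquad M=20(s+\ln T),\qquad \varepsilon=e^{-M}.
\]
Since $s\le\eta_0\eta T$ and $\eta T\ge\sqrt T$, we have $M\le\eta n/10$.

\subsection{An Unstable Balance}

A \emph{bloc} is a set of myopic experts with identical beliefs. Suppose that blocs $A$ and $B$ have weights $q$ and $1-q$, and that their losses are $(0,1)$ in one round and $(1,0)$ in the next. $\hedge$ would return $A$ to weight $q$. $\wsu$ moves it first to $q'=q(1+\eta(1-q))$ and then to
\[
F(q)=q'(1-\eta(1-q'))=q+\eta^2q(1-q)\big(2q-1+\eta q(1-q)\big).
\]
The last factor has a root $q^*\in(0.4,0.5)$. A bystander with negligible weight and zero loss has his weight multiplied by $(1+\eta(1-q))(1+\eta q')=(1+\eta)(1+f(q))$, where
\[
f(q)=\eta^2q(1-q)\,\frac{2+\eta(1-q)}{1+\eta}.
\]
We will repeat this pair of rounds $n$ times, with the bystander starting at a fixed multiple of $B$'s weight. In terms of the initial log-odds $y=\ln\frac q{1-q}$, his final weight is proportional to
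\[
H(y)=(1-q)\,G(q),\qquad G(q)=\prod_{k=0}^{n-1}\big(1+f(F^k(q))\big).
\]
This function has a tall, narrow peak at $y^*=\ln\frac{q^*}{1-q^*}\in(-0.41,0)$.

\begin{lemma}[Peak]\label{lem:peak}
We have $1\le G\le e^s$ and $H(y)\le7/\min\{1,|y-y^*|\}$. If $|y-y^*|\le1$, then
\[
H(y)\ge\tfrac15\min\big\{1/|y-y^*|,\ e^{s/210}\big\}^{1/(1+\eta)} .
\]
\end{lemma}

\begin{proof}
The first claim holds because $0\le f\le\eta^2$. Factoring out the root gives
\[
F(q)-q^*=(q-q^*)(1+a(q)),\qquad a(q)=\eta^2q(1-q)\big(2+\eta(1-q-q^*)\big)\ge0 .
\]
Let $J=\prod_{k<n}(1+a(F^k(q)))$, so that $J|q-q^*|=|F^n(q)-q^*|$. Comparing the formulas shows that $a/(1+\eta)\le f\le a$. By Bernoulli's inequality, $J^{1/(1+\eta)}\le G\le J$. In particular $H\le1/|q-q^*|$. The upper bound follows because $dq/dy\ge1/7$ on $[y^*-1,y^*+1]$.

Within distance $0.2$ of $q^*$ we have $a\ge0.3\eta^2$, and the distance of the iterates from $q^*$ never decreases. So either $|F^n(q)-q^*|\ge0.2$, or $J\ge e^{\eta^2n/4}\ge e^{s/210}$. Hence $J\ge\min\{0.2/|q-q^*|,e^{s/210}\}$. To finish, note that $|q-q^*|\le|y-y^*|/4$, and that $1-q\ge1/4$ when $y\le1$.
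\end{proof}

\subsection{From Instability to Misreports}

The patient expert, expert 1, will be the bystander. Before the alternation begins, we insert rounds whose outcomes determine the log-odds of $A$ against $B$. For later use we split $A$ into blocs $A_1,\dots,A_d$, and we give $B$ the index $0$. A bloc's \emph{stake} in a round is the log-weight that it gains if the outcome is $1$ rather than $0$.

\begin{definition}[Script]
A \emph{script} with $d\le\min\{K-3,T\}$ blocs consists of numbers $z_1,\dots,z_d\in[-\eta n,\eta n]$ and at most $n$ rounds. Round $t$ specifies a belief $\beta_t$ for expert~1 and stakes $\kappa_{0,t},\dots,\kappa_{d,t}\in[0,\eta/2]$. It is either a \emph{gamble}, with $0<\beta_t\le1/2$ and $\kappa_{0,t}=0$, or a \emph{surprise}, with $\beta_t=0$. Define
\[
Z_k=z_k+\sum_t(\kappa_{k,t}-\kappa_{0,t})r_t,\qquad Y=\ln\sum_{k=1}^de^{Z_k}.
\]
An initial segment of the rounds, containing all surprises, is \emph{prescribed}: its gambles have outcome $0$ and its surprises have outcome $1$. We write $\E_t$ for expert 1's expectation in round $t$, which fixes the prescribed outcomes before $t$ and draws $r_\tau\sim\Bern(\beta_\tau)$ for $\tau\ge t$. We require $\E_te^Y\le3$ at the start of each prescribed round and after the last one.
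\end{definition}

Note that expert 1 never anticipates a surprise. We abbreviate $H(Y)$ to $H$. Jensen's inequality gives $\E_tH\ge\E_t[1/(1+e^Y)]\ge1/4$. For a plan made in round $t$, let $u_\tau$ be the excess loss of its report in round $\tau$, and let
\[
\Lambda=\prod_{\tau\ge t}(1-\eta u_\tau),\qquad \Lambda'=\prod_{\tau>t}(1-\eta u_\tau),
\]
with products over the rounds of the script. By~\eqref{eq:quad}, each of $\E_t\Lambda$, $\E_t\Lambda'$, $\E_t\Lambda^2$, and $\E_t\Lambda^{2/\eta}$ is at most $1$.

The next lemma says that we can make expert 1 maximize $\E_t[\Lambda H]$, and that the learner then pays for his misreports. We write $p_t$ for his report. The proof is in Appendix~\ref{app:embed}.

\begin{lemma}[Embedding]\label{lem:embed}
Every script extends to a $T$-round instance with the following properties.
\begin{enumerate}
\item[(i)] Let $t$ be a prescribed gamble, and suppose that $p_\tau\ge\beta_\tau$ in all earlier gambles. Then every optimal plan in round $t$ satisfies
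\[
\E_t[\Lambda H]\ge\E_tH-T^{-10},\qquad \E_t[\Lambda'H]\ge\tfrac12\E_tH,\qquad
\Big|p_t-\frac{\E_t[r_t\Lambda'H]}{\E_t[\Lambda'H]}\Big|\le T^{-4}.
\]
\item[(ii)] Suppose that $p_t\ge\beta_t$ in all prescribed gambles, and that the sum of $p_t^2-\beta_t^2$ over them is at least $\rho\in[8,n]$. If $D=(4M+2\sum_t\kappa_{0,t})/\eta$ satisfies $D^2\le n\rho/16$, then the strategic regret is at least $\rho/8$ for some sequence of outcomes.
\end{enumerate}
\end{lemma}

\subsection{Two Scripts}

When $s$ is large, the peak is narrow enough to distinguish individual outcomes. We offer expert 1 a long series of unlikely gambles, each of which appears to be his last chance to hit it.

\begin{lemma}\label{lem:linear}
If $K\ge4$ and $s\ge900\ln T$, then $R^*\ge cT$.
\end{lemma}

\begin{proof}
Take $d=1$, $h=\eta/n$, and $z_1=y^*-h$. For $k=1,\dots,\lfloor n/2\rfloor$, round $2k-1$ is a gamble with belief $1/n$ and stake $kh$ for $A_1$, and round $2k$ is a surprise with stake $h$ for $B$. All other stakes are zero, and all rounds are prescribed. This is a script, since $\E_te^Y\le(1+(e^{\eta/2}-1)/n)^{n}\le3$.

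Let $t=2k-1$, and assume inductively that $p_\tau\ge\beta_\tau$ in all earlier gambles. Under $\E_t$,
\[
Y-y^*=-kh+\sum_{j\ge k}jh\,r_{2j-1}.
\]
With probability at least $1/(2n)$, the current gamble has outcome $1$ and all later ones have outcome $0$. Then $Y=y^*$, so Lemma~\ref{lem:peak} gives $\E_tH\ge e^{s/300}/(10n)$. If instead $r_t=0$, then $|Y-y^*|\ge h$, because any later outcome $1$ overshoots the peak. Thus $\E_t[(1-r_t)\Lambda'H]\le7/h$. By Lemma~\ref{lem:embed}(i),
\[
1-p_t\le\frac{140\,n^2}{\eta}\,e^{-s/300}+T^{-4}\le T^{-1/2}+T^{-4}.
\]
This completes the induction and gives $p_t^2-\beta_t^2\ge1/2$. We can therefore take $\rho=n/5$. Finally, $D\le80\eta T+80\sqrt T\ln T+1\le n/10$, so Lemma~\ref{lem:embed}(ii) applies.
\end{proof}

For smaller $s$, a single outcome moves $Y$ by less than the width of the peak. One might try a long run of fair gambles. But with $m$ fair gambles ahead of him, the expert distorts each report only by about $1/\sqrt m$, and $m\approx T$ gives a total of about $\sqrt T$. To do better, we arrange that he always regards only about $T/d$ of the future gambles as relevant. The others concern blocs that he expects to have negligible weight. Surprises then bring these blocs into play one at a time.

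\begin{lemma}\label{lem:poly}
There is a constant $C_0$ such that, if $s\le900\ln T$ and the integer $d$ satisfies $C_0s^3\le d\le\min\{K-3,e^{s/7200}\}$, then $R^*\ge c\sqrt{dT}$.
\end{lemma}

\begin{proof}
The assumptions give $d\le T^{1/8}$ and $\eta s\le1$, and they force $s$ to be large if $C_0$ is large. Set
\[
m=\lfloor n/(4d)\rfloor,\qquad\kappa=1/\sqrt T\le\eta/2,\qquad\sigma=\kappa\sqrt m/2,\qquad y_0=y^*-2\sigma.
\]
Then $1/(30\sqrt d)\le\sigma\le1/(28\sqrt d)$ and $y_0\in[-1,0]$. A \emph{$k$-gamble} has belief $1/2$, stake $\kappa$ for $A_k$, and no other stakes. The script has the following parts.
\begin{itemize}
\item Stage $k$, for $k=1,\dots,d$, consists of $m$ prescribed $k$-gambles. Each is followed by a surprise whose only stake is $\kappa/2$ for $A_k$. Such a pair leaves $\E_tZ_k$ unchanged.
\item Between stages $k$ and $k+1$ there are $\lceil4M/\eta\rceil$ identical surprises. Their stakes total $0$ for $A_k$, $2(M+y_0)$ for $A_{k+1}$, and $M+y_0$ for $B$ and for every other $A_l$.
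\item At the end there are $m$ unprescribed $k$-gambles for each $k$.
\end{itemize}
Choose the $z_k$ so that initially $\E_tZ_1=y_0$ and $\E_tZ_l=-M$ for $l\ne1$. Then at every gamble of stage $k$ we have $\E_tZ_k=y_0$ and $\E_tZ_l=-M$ for $l\ne k$.

The length is at most $3md+d\lceil4M/\eta\rceil\le n$, and $|z_k|\le M+m\kappa\le\eta n$. Also,
\[
\E_te^{Z_l}\le e^{\E_tZ_l}\cosh(\kappa/2)^{2m}\le1.01\,e^{\E_tZ_l}.
\]
Throughout the prescribed segment, all $\E_tZ_l$ are nonpositive and at most two exceed $-M$. Hence $\E_te^Y\le3$, and we have a script.

Fix a gamble $t$ of stage $k$, and assume inductively that $p_\tau\ge\beta_\tau$ in all earlier gambles. We first show that weighting by $H$ favors the outcome $r_t=1$. Let $j\in(m,2m]$ be the number of $k$-gambles from $t$ on, and let $S$ be the sum of $2r_\tau-1$ over them. Under $\E_t$,
\[
Z_k=y^*+\tfrac\kappa2\big(S-2\sqrt m\big).
\]
The event $\mathcal E=\{\sum_{l\ne k}e^{Z_l}\le\sqrt\varepsilon\}$ is independent of $S$. By Markov's inequality it fails with probability at most $2d\sqrt\varepsilon$, where $\sqrt\varepsilon=e^{-10s}T^{-10}$. If $\mathcal E$ holds and $S\le\sqrt m$, then $Y\le y^*-\sigma/2$, and so $H\le14/\sigma$. Therefore
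\begin{equation}\label{eq:offpeak}
\E_t\big[(\sqrt m-S)_+H\big]\le\frac{14}{\sigma}\big(\sqrt m+\sqrt{2m}\big)+6mde^s\sqrt\varepsilon\le\frac{C\sqrt m}{\sigma}.
\end{equation}
Next let $N$ be a large constant. Suppose that $\mathcal E$ holds and $x=S-2\sqrt m\in[\sqrt m/N,\sqrt m]$. Then $0<Y-y^*\le\kappa x\le1$. Moreover, $1/(\kappa x)\le15N\sqrt d\le e^{s/210}$ if $C_0$ is large in terms of $N$. Lemma~\ref{lem:peak} and $\eta s\le1$ now give $H\ge1/(10\kappa x)$. By Stirling's formula, $S$ takes each value in $[0,3\sqrt m]$ of the correct parity with probability at least $c/\sqrt m$. Summing over $x$ yields
\[
\E_tH\ge c\ln(N)/\sigma,
\]
with $c$ independent of $N$. Fix $N$ so that the right side of~\eqref{eq:offpeak} is at most $\frac12\sqrt m\,\E_tH$. Then $\E_t[SH]\ge\frac12\sqrt m\,\E_tH$. Since $H$ is symmetric in the $j$ remaining $k$-gambles, $\E_t[(2r_t-1)H]=\E_t[SH]/j$, and so
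\begin{equation}\label{eq:tilt}
\frac{\E_t[r_tH]}{\E_tH}\ge\frac12+\frac1{8\sqrt m}.
\end{equation}

It remains to account for the misreports that the expert plans to make later. Let $\Lambda_+=\max\{\Lambda,1\}$, so that $\E_t\Lambda_+^{2/\eta}\le2$. Jensen's inequality, for the measure with density proportional to $H$, gives
\[
\frac{\E_t[\Lambda_+H]}{\E_tH}\le\Big(\frac{2e^s}{\E_tH}\Big)^{\eta/2}\le(8e^s)^{\eta/2}=1+O(\eta s).
\]
Now $|\Lambda-1|=2(\Lambda_+-1)-(\Lambda-1)$, so the first inequality of Lemma~\ref{lem:embed}(i) implies $\E_t[|\Lambda-1|H]=O(\eta s)\E_tH$. The same holds for $\Lambda'=(1+O(\eta))\Lambda$. By the last inequality of Lemma~\ref{lem:embed}(i), $p_t$ is within $O(\eta s)$ of the left side of~\eqref{eq:tilt}. We have $\eta s=\sqrt{s^3/T}\le1/\sqrt{C_0m}$. For large $C_0$ it follows that $p_t\ge\frac12+\frac1{16\sqrt m}$, completing the induction.

Each of the $dm$ prescribed gambles thus has $p_t^2-\beta_t^2\ge1/(16\sqrt m)$. Take $\rho=d\sqrt m/16=\Theta(\sqrt{dT})$. Since $D=O(dM/\eta)=O(T^{5/8}\ln T)$, we have $D^2\le n\rho/16$, and Lemma~\ref{lem:embed}(ii) applies.
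\end{proof}

We can now combine the three constructions.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:honest} gives $R^*\ge c\sqrt T$ and $R^*\ge c\eta T=c\sqrt{sT}$. So $R^*\ge cT$ if $\eta>\eta_0$ or $T<T_0$, and we may assume that neither holds. The second claim is then Lemma~\ref{lem:linear}.

For the first claim, let $d=\lfloor\min\{K,e^s\}^{1/7200}\rfloor$. In view of Lemma~\ref{lem:honest}, it suffices to show that $R^*\ge c\min\{T,\sqrt Td^{1/6}\}$. This is immediate if $d=1$. If $d\ge2$, then $s\ge1$ and $d\le K-3$. When $s\ge900\ln T$ we use Lemma~\ref{lem:linear}. When $d<C_0s^3$ we use $R^*\ge c\sqrt{sT}$. In the remaining case we use Lemma~\ref{lem:poly}.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

We now show that the exponential dependence on $s$ is the right one. Here all experts may be forward-looking, with arbitrary values and conjectures.

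\begin{theorem}\label{thm:upper}
Let $\gamma=\eta e^{C(s+1)}$ for a sufficiently large constant $C$. Under $\wsu$, after any history:
\begin{enumerate}
\item[(i)] a best-responding expert reports within $\gamma$ of his belief;
\item[(ii)] for every $\tau$, no plan raises $\E[\pi_{i,\tau}]$ by more than $\gamma$ above its value under truthful reporting.
\end{enumerate}
Consequently $R^*\le\ln(K)/\eta+\eta T+2\gamma T\le\ln(K)/\eta+\sqrt Te^{O(s+1)}$.
\end{theorem}

Part (ii) is the forward-looking incentive compatibility of~\cite{FPPV} up to an additive $\gamma$. At their step size, $\gamma=K^{O(1)}/\sqrt T$.

As in~\cite{FGTW}, we compare the marginal cost of a loss under the two outcomes. The new difficulty is that an expert's loss also perturbs the balance among his rivals, and this perturbation can be magnified. It is therefore not clear that a loss hurts him at all. We show that it does so in expectation under his own beliefs.

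\begin{lemma}[Marginal Costs]\label{lem:marginal}
There is a constant $C_1\ge2$ such that the following holds whenever $\eta\le e^{-3C_1(s+1)}$. Fix an expert $i$, rounds $t<\tau$, the weights $\bpi_t$, and all reports from round $t$ on. Suppose that $\sum_{k>t}(p_{i,k}-b_{i,k})^2\le1/\eta$. Let
\[
\mu_r=\E\big[-\partial\pi_{i,\tau}/\partial\ell_{i,t}\ \big|\ r_t=r\big],
\]
with later outcomes drawn from $i$'s beliefs. Then $0<\mu_r\le\eta$ and $|\mu_1-\mu_0|\le\gamma_1\min\{\mu_0,\mu_1\}$, where $\gamma_1=\eta e^{C_1(s+1)}$.
\end{lemma}

\begin{proof}
We write $\Phi$ for a factor $e^{O(s+1)}$ whose constant does not depend on $C_1$ and may change from line to line. For $v\in\mathbb R^K$ let $\|v\|=\max_jv_j-\min_jv_j$. Under any distribution on $[K]$ we have $|\Cov(v,v')|\le\|v\|\|v'\|/4$. Interpolating linearly between log-weights and differentiating, we obtain
\begin{equation}\label{eq:means}
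\Big|\sum_j(\pi_j-\tilde\pi_j)v_j\Big|\le\tfrac14\|v\|\,\|\ln\bpi-\ln\tilde\bpi\|
\end{equation}
for any two positive distributions $\bpi,\tilde\bpi$.

Let $\xi_{j,k}=-\eta^{-1}\partial\ln\pi_{j,k}/\partial\ell_{i,t}$, and note that $\sum_j\pi_{j,k}\xi_{j,k}=0$. Differentiating the update gives
\begin{equation}\label{eq:tangent}
\xi_{j,t+1}=\frac{\mathbf 1\{j=i\}-\pi_{i,t}}{1-\eta L_{j,t}},\qquad
\xi_{j,k+1}=\xi_{j,k}+\Cov_{\bpi_k}(\ell_k,\xi_k)\,v_{j,k}\quad(k>t),
\end{equation}
where $v_{j,k}=\eta/(1-\eta L_{j,k})$ satisfies $\|v_k\|\le2\eta^2$. Let $e_i$ be the $i$th unit vector and $\zeta_k=\|\xi_k-e_i\|$. Since $\Cov_{\bpi_k}(\ell_k,e_i)=\pi_{i,k}L_{i,k}$, we have $\zeta_{t+1}=O(\eta)$ and $\zeta_{k+1}\le(1+\eta^2/2)\zeta_k+2\eta^2\pi_{i,k}|L_{i,k}|$. Thus $\|\xi_k\|\le\Phi$ for all $k$, and
\begin{equation}\label{eq:zeta}
\zeta_\tau\le e^{s/2}\Big(O(\eta)+2\eta^2\sum_{t<k<\tau}\pi_{i,k}|L_{i,k}|\Big).
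\end{equation}
In this notation, $-\partial\pi_{i,\tau}/\partial\ell_{i,t}=\eta g\chi$, where
\[
g=\pi_{i,\tau}(1-\pi_{i,\tau}),\qquad
\chi=\xi_{i,\tau}-\sum_{j\ne i}\frac{\pi_{j,\tau}}{1-\pi_{i,\tau}}\,\xi_{j,\tau},\qquad|\chi-1|\le\zeta_\tau .
\]

We first show that $\mu_r$ is close to $\eta\E g$. In this part all expectations are conditional on $r_t=r$. In round $k>t$, let $u_j=\ell_{j,k}-\ell(b_{i,k},r_k)$ and $\bar u=\sum_j\pi_{j,k}u_j$, so that $L_{i,k}=u_i-\bar u$. Given the past, \eqref{eq:quad} and convexity imply
\[
\E L_{i,k}^2\le4\E u_i+4\E\bar u=8(p_{i,k}-b_{i,k})^2-4\E L_{i,k}.
\]
Multiply by $\pi_{i,k}$ and sum over $k$. The terms $-\eta\pi_{i,k}L_{i,k}=\pi_{i,k+1}-\pi_{i,k}$ telescope, so $\E\sum_k\pi_{i,k}L_{i,k}^2\le12/\eta$. By~\eqref{eq:zeta} and Cauchy--Schwarz, $\E\zeta_\tau^2\le O(e^s)(\eta^2+\eta^3T)\le\eta\Phi$.

Let $h$ be the weight that $\hedge$, started from $\bpi_{t+1}$, would give to $i$ in round $\tau$, and let $X=\ln(h(1-h))$. This is a $1$-Lipschitz function of the log-odds of $h$. So $|\ln g-X|\le s$ by~\eqref{eq:hedge}, and changing one outcome changes $X$ by at most $2\eta$. The bounded-differences inequality gives $\E e^{2(X-\E X)}\le e^{2s}$. Since $\E g\ge e^{\E X-s}$, it follows that $(\E g^2)^{1/2}\le e^{3s}\E g$. Hence, for large $C_1$,
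\begin{equation}\label{eq:mu}
|\mu_r/\eta-\E g|\le(\E g^2\,\E\zeta_\tau^2)^{1/2}\le\sqrt\eta\,\Phi\,\E g\le\tfrac12\E g .
\end{equation}
As $0<g\le1/4$, this proves $0<\mu_r\le\eta$.

To compare $\mu_0$ and $\mu_1$, consider two runs that differ only in $r_t$, and mark one of them with tildes. Let $\delta_k=\|\ln\bpi_k-\ln\tilde\bpi_k\|$ and $\omega_k=\|\xi_k-\tilde\xi_k\|$. Both are $O(\eta)$ at $k=t+1$. For $k>t$, \eqref{eq:means} shows that the two values of $\bl_k$ differ by at most $\delta_k/4$, so $\|v_k-\tilde v_k\|=O(\eta^2\delta_k)$. It also shows that the two covariances in~\eqref{eq:tangent} differ by at most $\omega_k/4+O(\delta_k\|\xi_k\|)$. The derivative of $\ln(1-\eta L_{j,k})$ with respect to $\bl_k$ is $v_{j,k}$. Therefore
\[
\delta_{k+1}\le(1+\eta^2/2)\delta_k,\qquad\omega_{k+1}\le(1+\eta^2/2)\omega_k+\eta^2\Phi\delta_k,
\]
and so $\delta_\tau,\omega_\tau\le\eta\Phi\le1$. We have $|\ln g-\ln\tilde g|\le\delta_\tau$ and $|\chi-\tilde\chi|\le\omega_\tau+\delta_\tau\|\xi_\tau\|$, which give $|g\chi-\tilde g\tilde\chi|\le\eta\Phi\min\{g,\tilde g\}$. Taking expectations and using~\eqref{eq:mu} proves the last claim.
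\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C=4C_1$. If $\eta>e^{-3C_1(s+1)}$, then $\gamma>1$ and there is nothing to prove. Otherwise $\gamma_1^2T=se^{2C_1(s+1)}\le1/\eta$.

Fix an optimal plan, and let $\tau$ be the last index with $\alpha_\tau>0$. Reports from round $\tau$ on do not affect the utility, so replace them by the beliefs. We show by backward induction that every report in the plan is within $\gamma_1$ of the corresponding belief. Consider the report $p$ and belief $b$ of a round $t<\tau$. By induction, the later reports satisfy the hypothesis of Lemma~\ref{lem:marginal}, whatever the earlier outcomes are. The derivative of the utility in $p$ is
\begin{equation}\label{eq:foc}
2b(1-p)\bar\mu_1-2(1-b)p\bar\mu_0=2(b-p)\bar\mu_0+2b(1-p)(\bar\mu_1-\bar\mu_0),
\end{equation}
where $\bar\mu_r$ is the $\alpha$-weighted sum of the $\mu_r$, averaged over the earlier outcomes. By the lemma, $\bar\mu_r>0$ and $|\bar\mu_1-\bar\mu_0|\le\gamma_1\bar\mu_0$. The derivative is nonnegative at $p=0$ and nonpositive at $p=1$, so it vanishes at any maximizer. This gives $|p-b|\le\gamma_1$ and proves (i).

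For (ii), take an optimal plan for the single target $\tau$ and move its reports to the beliefs one at a time, from first to last. During each move, \eqref{eq:foc} is at most $4\eta\gamma_1$ in absolute value. The total change in utility is at most $4\eta\gamma_1^2T\le\gamma$.

Finally, $\ell$ is $2$-Lipschitz in the report. By (i), strategic regret exceeds regret against the reports by at most $2\gamma T$. The last inequality of the theorem uses $\eta T=\sqrt{sT}$.
\end{proof}

\section{Tuning and Modifying the Algorithm}\label{sec:tuning}

Together, the two bounds determine how well $\wsu$ can be made to perform.

\begin{theorem}\label{thm:tuning}
If $\eta=\sqrt{\ln(K)/T}\le1/2$, then $c\min\{T,\sqrt TK^c\}\le R^*\le C\min\{T,\sqrt TK^C\}$. Moreover, for all $K\ge3$ and $T\ge1$,
\[
\inf_{0<\eta\le1/2}R^*(\eta,K,T)=\Theta\Big(\min\Big\{T,\ \frac{\sqrt T\,\ln K}{\sqrt{\ln\ln K}}\Big\}\Big).
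\]
\end{theorem}

\begin{proof}
For the first claim, put $s=\ln K$ in Theorems~\ref{thm:lower} and~\ref{thm:upper}, and use $R^*\le T$.

For the second, note that $\ln(K)/\eta=\sqrt T\ln(K)/\sqrt s$. Let $c$ be the exponent in Theorem~\ref{thm:lower}. If $s\le c^{-1}\ln\ln K$, this term gives the lower bound. Otherwise $\min\{K,e^s\}^c=\Omega(\ln K)$, and the other term gives it. For the upper bound, write Theorem~\ref{thm:upper} as $R^*\le\ln(K)/\eta+C\sqrt Te^{Cs}$ and choose $s=\ln\ln(K)/(2C)$. The second term becomes $C\sqrt{T\ln K}$, which is within the claimed bound. If this choice requires $\eta>1/2$, then $T=O(\ln\ln K)$ and $R^*\le T$ suffices.
\end{proof}

Myopic truthfulness is not itself responsible for this cost. The instability arises because each round's winnings are used as the next round's wagers. Suppose that we take the wagers from $\hedge$ instead. Let $h_{i,t}$ be $\hedge$'s distribution in round $t$, let $\bpi_1$ be uniform, and set
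\begin{equation}\label{eq:repair}
\pi_{i,t+1}=h_{i,t}\Big(1-\eta\Big(\ell_{i,t}-\sum_jh_{j,t}\ell_{j,t}\Big)\Big).
\end{equation}
The argument of Frongillo et al.~\cite{FGTW} then applies almost directly.

\begin{theorem}\label{thm:repair}
Update~\eqref{eq:repair} is truthful for myopic experts. With arbitrary best-responding experts, its strategic regret is at most $\ln(K)/\eta+O(\eta T)$, which is $O(\sqrt{T\ln K})$ for $\eta=\sqrt{\ln(K)/T}$.
\end{theorem}

\begin{proof}
The weight $\pi_{i,t+1}$ is affine in $\ell_{i,t}$, with a negative slope that is fixed before round $t$. This gives myopic truthfulness. Now write $\pi_{i,\tau+1}=h-\eta h(1-h)x$. Here $h=h_{i,\tau}$, and $x\in[-1,1]$ is $\ell_{i,\tau}$ minus the $\hedge$-weighted mean loss of the other experts. Since $x$ does not depend on $i$'s earlier losses, $-\partial\pi_{i,\tau+1}/\partial\ell_{i,t}$ is within a factor $1\pm\eta$ of $\eta h(1-h)$ for every $t\le\tau$. Changing $r_t$ changes $h(1-h)$ by a factor of at most $e^{2\eta}$. So $\bar\mu_1/\bar\mu_0=1+O(\eta)$ in~\eqref{eq:foc}, and all reports are within $O(\eta)$ of the beliefs. Finally, $\bpi_t$ is within $O(\eta)$ of $\hedge$'s distribution in total variation, and $\hedge$ has regret at most $\ln(K)/\eta+\eta T/8$ against the reports~\cite[Theorem~2.2]{CBL}.
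\end{proof}

\section{Conclusion and Open Questions}

We determined the optimally tuned strategic regret of $\wsu$ with forward-looking experts up to a constant factor, and showed that the prescribed tuning is exponentially worse in its dependence on $K$. Thus an algorithm that is exactly truthful for myopic experts can be much less robust to foresight than one that is not truthful at all.

Some questions remain. Our constants are far from optimized, and the lower bound says nothing about problems of the size used in the experiments of~\cite{FPPV}. It would be interesting to find the true exponent of $K$. Our instances use an expert who optimizes exactly even when his prospects are very poor, and who is sometimes certain and wrong. One could ask what happens when experts lie only for a noticeable gain. Our upper bound concerns plans that are sequences of reports, revised each round, and we have not extended it to contingent plans. Finally, our lower bound is for a learner who follows one expert in each round. The variant of $\wsu$ that averages the reports inherits the upper bound by convexity, but we do not know whether it escapes the lower bound.

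\appendix

\section{Supplementary Material for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:honest}}\label{app:honest}

Call a round \emph{good} if expert 1 has loss $0$ and all others have loss $1$, and \emph{bad} if the reverse holds. If every round is good, then $\pi_{1,t}\le(1+\eta)^{t-1}/K\le2/3$ as long as $t-1\le\ln(2K/3)/\eta$. The regret is therefore at least $c\min\{T,\ln(K)/\eta\}$. Since $\eta T=s/\eta$, it remains to obtain regret $c\eta T$ when $s$ exceeds a large constant.

Begin with $\lceil2/\eta\rceil$ bad rounds, after which expert 1 has weight at most $1/4$. Continue with $\lfloor T/4\rfloor$ pairs, each a bad round followed by a good one. In such a pair, a weight $w\le1/4$ first drops to $w'=w(1-\eta(1-w))$. Over the two rounds it is multiplied by
\[
(1-\eta(1-w))(1+\eta(1-w'))\le1-\eta^2(1-w)(1-2w)\le1-3\eta^2/8 ,
\]
and the regret against expert 1 changes by $w-w'\ge0$. After all the pairs, his weight is at most $e^{-cs}/4$. Make the remaining rounds good. There are at least $T/4$ of them, and his weight stays below $1/2$ for at least $c\eta T$ of them. The regret is at least $c\eta T/2-\lceil2/\eta\rceil$, which is $\Omega(\eta T)$ for large $s$. \qed

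\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Throughout this proof, the excess loss of any expert is measured against the beliefs of expert 1.

\paragraph{The instance.}
Divide experts $2,\dots,K$ into blocs $A_1,\dots,A_d,B,P$ whose sizes differ by a factor of at most $2$. The extra bloc $P$ will hold almost all the weight during the script, which makes the update nearly multiplicative there. The table gives the beliefs and outcomes.

\begin{center}
\begin{tabular}{llcccccc}
\hline
 & Phase & Rounds & Expert 1 & $P$ & $A_k$ & $B$ & Outcome\\
\hline
1 & Expert 1 falls behind & $n_1$ & $0$ & $1$ & $1$ & $1$ & $1$\\
2 & Pause & the rest & $0$ & $0$ & $0$ & $0$ & $0$\\
3 & $P$ takes over & $2n$ & $0$ & $0$ & $1$ & $1$ & $0$\\
4 & Calibration & $7n$ & $0$ & $0$ & $*$ & $*$ & $0$\\
5 & Script & $\le n$ & $\beta_t$ & $\beta_t$ & $*$ & $*$ & script\\
6 & $P$ is removed & $11n$ & $0$ & $1$ & $0$ & $0$ & $0$\\
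7 & Alternation & $2n$ & $0$ & $1$ & $0,1,\dots$ & $1,0,\dots$ & $0$\\
8 & Expert 1 catches up & $8n$ & $1/2$ & $0$ & $0$ & $0$ & see below\\
\hline
\end{tabular}
\end{center}

We now fill in the starred entries. In phase 5, let $u(x,r)=\ell(x,r)-\ell(\beta_t,r)$. A bloc with stake $\kappa$ is given a belief $x\in[\beta_t,1]$ such that
\[
\ln\frac{1-\eta u(x,1)}{1-\eta u(x,0)}=\kappa .
\]
The left side is continuous and vanishes at $x=\beta_t$. It is at least $\eta(x-\beta_t)$, because $u(x,0)-u(x,1)=2(x-\beta_t)$. So $x$ exists, and $0\le u(x,0)-u(x,1)\le2\kappa/\eta$.

In phases 4 and 5, call $1-\eta u$ the \emph{ideal multiplier} of an expert with excess loss $u$. Choose the beliefs in phase 4 so that, with ideal multipliers and all outcomes $0$, the log-ratio of the weights of $A_k$ and $B$ after phase 5 is $z_k$. This is possible: phase 4 can subtract any amount in $[0,7\eta n]$ from each log-weight, and the required amounts differ by at most $\ln2+4\eta n+2\eta n$. For general outcomes the ideal log-ratio is then $Z_k$.

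Let $\Delta\in[3n,11n]$ be the excess loss of $B$ in phases 3--7 when all outcomes are $0$. In each of these rounds, $B$'s excess loss under outcome $0$ is nonnegative, and in phase 5 it is no larger under outcome $1$. Set
\[
n_1=\lceil\Delta+2n+2M/\eta\rceil\le14n .
\]
This leaves at least $5n$ rounds for phase 2.

\paragraph{Expert 1 is truthful in phase 1.}
In phases 1 and 2 he is certain that the outcomes will be $0$. The other experts agree with one another, so the state is determined by his own weight. Under his beliefs, his next weight is strictly increasing in his current weight and strictly decreasing in his report.

Suppose that an optimal plan in phase 1 begins with a positive report. If some later report of the plan in phases 1 and 2 is below $1$, he can lower the first report slightly and raise the later one so as to reach the same state after it. This increases his weight in between, a contradiction. So the plan reports $1$ throughout phase 2. Replacing those reports by $0$ increases his weight during phase 2. By~\eqref{eq:hedge}, it also increases every later $\ln(\pi_1/\pi_j)$ by at least $\eta n-2s>0$, for all later outcomes. This is again a contradiction.

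\paragraph{Negligible weights.}
After phase 1, expert 1 trails all others by $n_1$. Whatever he reports, and whatever the outcomes in phase 5 are, his cumulative excess loss through phase 7 stays at least $-n$. Using~\eqref{eq:hedge}, we obtain the following.
\begin{itemize}
\item In phases 4 and 5, each of expert 1, $A_1,\dots,A_d$, and $B$ has at most $2e^{-\eta n+s}$ times the weight of $P$. So $P$ has weight at least $1-\varepsilon$.
\item In phase 7, each of expert 1 and $P$ has at most $2e^{-\eta n+s}$ times the weight of $B$. So together they have weight at most $\varepsilon$.
\end{itemize}
By the first point, every multiplier in phases 4 and 5 is within a factor $1+O(\varepsilon)$ of the ideal one. Phase 6 does not change the ratio of $A=\bigcup_kA_k$ to $B$. Hence phase 7 starts with log-odds $Y+O(T\varepsilon)$.

By the second point, if the log-odds of $A$ against $B$ in phase 7 differ by $x$ from those of the two-bloc system started at $Y$, then the learner's losses differ by at most $x/4+\varepsilon$. The increment of the log-odds is $2\eta^2$-Lipschitz in the learner's loss, so the next difference is at most $(1+\eta^2/2)x+2\eta^2\varepsilon$. The difference thus stays $O(Te^s\varepsilon)$. With $q=e^Y/(1+e^Y)$, we conclude that
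\begin{equation}\label{eq:phase7}
\prod_{\tau\text{ in phase 7}}(1+\eta\bl_\tau)=\big(1+O(T^2e^s\varepsilon)\big)(1+\eta)^nG(q).
\end{equation}

\paragraph{The utility of a plan.}
Fix a prescribed round $t$, and assume that expert 1's cumulative excess loss so far is at least $-1$. Let $w$ be his weight. Let $v\le1$ be $B$'s weight times its ideal multipliers for the rest of phase 5. Under $\E_t$ the number $v$ is deterministic, since $B$ has no stake in any gamble. Put $w_0=(1+\eta)^nw/v$. Applying~\eqref{eq:hedge} to the truthful continuation with all outcomes $0$ gives
\begin{equation}\label{eq:w0}
w_0\le2\exp\big(\eta(-n_1+\Delta+1)+s\big)\le\varepsilon e^{-2\eta n}.
\end{equation}

Consider any plan, and let $W$ be the weight of expert 1 at the start of phase 8. After phase 5, the ratio of his weight to $B$'s is $(1+O(T\varepsilon))\Lambda w/v$. In phase 6 this ratio cannot increase, and it is constant if he is truthful. After phase 6, $B$ has weight $(1+O(T\varepsilon))(1-q)$. In phase 7 his multipliers are at most $1+\eta\bl_\tau$, with equality if he is truthful. By~\eqref{eq:phase7},
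\begin{equation}\label{eq:W}
W\le\big(1+O(T^2e^s\varepsilon)\big)\,w_0\Lambda H,
\end{equation}
and the matching lower bound holds if he is truthful in phases 6 and 7. The same estimates, together with~\eqref{eq:quad}, bound his expected weight in each round from $t$ to the end of phase 7 by $2e^sw_0$.

In a round of phase 8, his weight $x$ becomes $x'=x(1+\eta(1-x)(r-\ell(p,r)))$, where he believes that $r\sim\Bern(1/2)$. Every report has $\E x'\le(1+\eta/4)x$. The truthful report has
\[
\E x'=(1+\eta/4)x-\eta x^2/4,\qquad\E[(x')^2]\le(1+\eta/4)^2(1+\eta^2)x^2 .
\]
Let $\lambda=\sum_{k=0}^{8n}(1+\eta/4)^k\ge e^{\eta n}\ge1/\varepsilon$. Iterating these relations shows that, given $W$, his utility from the start of phase 8 on is at most $\lambda W$. If he is truthful there, it is at least $\lambda(W-Te^{2\eta n+s}W^2)$. By~\eqref{eq:w0}, \eqref{eq:W}, and $\E_t\Lambda^2\le1$,
\[
Te^{2\eta n+s}\,\E_tW^2\le2Te^{3s}\varepsilon w_0 .
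\]
All the errors are therefore $\lambda w_0\cdot O(T^2e^{3s}\varepsilon)=\lambda w_0\cdot O(T^{-18})$. Every plan has utility at most $\lambda w_0(\E_t[\Lambda H]+O(T^{-18}))$. Every plan that is truthful after phase 5 has utility at least $\lambda w_0(\E_t[\Lambda H]-O(T^{-18}))$. So an optimal plan maximizes $\E_t[\Lambda H]$ to within $T^{-10}$.

\paragraph{Proof of (i).}
Comparison with the truthful plan gives the first inequality. The second follows from $\Lambda\le(1+\eta)\Lambda'$ and $\E_tH\ge1/4$. As a function of the first report $p$ alone,
\[
\E_t[\Lambda H]=\text{const}-\eta\,\E_t[\Lambda'H]\,(p-\hat p)^2,\qquad\hat p=\frac{\E_t[r_t\Lambda'H]}{\E_t[\Lambda'H]}.
\]
Hence $(p_t-\hat p)^2\le8T^{-10}/\eta\le T^{-8}$, which is the third inequality.

It remains to justify the assumption on his cumulative excess loss. In a surprise $\hat p=0$, so $p_t\le T^{-4}$ and his excess loss is at least $-2T^{-4}$. In phases 1--4, and in a prescribed gamble with $p_t\ge\beta_t$, it is nonnegative. The assumption follows by induction over the prescribed rounds.

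\paragraph{Proof of (ii).}
Some expert $j$ has $\pi_{j,T+1}\ge1/K$, and for him $0\le\sum_t\ln(1-\eta L_{j,t})\le-\eta\sum_tL_{j,t}$. So the learner's total loss is at least that of $j$'s reports. It therefore suffices to find outcomes for which the reports of \emph{every} expert have total excess loss at least $\rho/8$.

Let $\nu=\rho/8+D$ and $\theta=\nu/(4n)$. Then $\nu\ge4M/\eta\ge80\sqrt T$, and $\theta<1/2$ because $D\le n/4$. Draw the unprescribed gambles from $\Bern(\beta_t)$ and the outcomes of phase 8 from $\Bern(1/2+\theta)$, independently. Let $U$ be the sum of $r_t-1/2$ over phase 8. With positive probability, all of the following hold.
\begin{itemize}
\item $e^Y\le30$. This fails with probability at most $0.1$, by Markov's inequality.
\item $\nu\le U\le3\nu$. This fails with probability at most $2n/\nu^2\le0.01$, by Chebyshev's inequality.
\item Over the random rounds, the loss of expert 1's reports is at least the loss of the true probabilities minus $1$. This fails with probability at most $e^{-2}$, by the last part of~\eqref{eq:quad} and Markov's inequality.
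\end{itemize}
Fix such outcomes. In phase 8 the true probabilities have total excess loss at least
\[
-2\theta U\ge-\frac{3\nu^2}{2n}\ge-\frac{3(\rho^2/64+D^2)}{n}\ge-\frac\rho4 .
\]
Expert 1 has excess loss at least $\rho-1$ in the prescribed rounds, and nonnegative excess loss in phases 1--4, 6, and 7. His total is thus at least $\rho-2-\rho/4\ge\rho/8$.

Bloc $B$ has excess loss $-n_1$ in phase 1, at least $\Delta-2\sum_t\kappa_{0,t}/\eta$ in phases 3--7, and $2n+U$ in phase 8. Its total is at least
\[
\nu-1-\Big(2M+2\sum_t\kappa_{0,t}\Big)\Big/\eta\ \ge\ \rho/8+M/\eta .
\]
Bloc $P$ has a larger total loss than $B$. Finally, after phase 5 each $A_k$ has at most $31$ times the weight of $B$. By~\eqref{eq:hedge}, its loss is then below $B$'s by at most $(s+\ln62)/\eta\le M/\eta$, and the two blocs have equal total losses in phases 6--8. So every expert has total excess loss at least $\rho/8$. \qed

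\end{document}
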